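# Faster Solution of the Peng–Wei K-means Relaxation by Compressed Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case cost of solving the Peng–Wei (P-W) semidefinite relaxation for clustering $d$ objects into $K$ groups. The FORCE algorithm of Eisenach and Liu finds a feasible solution of relative error $\epsilon$ in $\tilde O(d^6K^{-2}\epsilon^{-1})$ arithmetic operations. We give a deterministic algorithm, CORE, that meets the same guarantee on every instance in $O(\min\{K,d/K\}\,d^{2.53}\epsilon^{-1})$ operations. With the matrix multiplication bounds announced in 2026, $2.53$ can be replaced by any exponent above $5/2$. With schoolbook multiplication it can be replaced by any exponent above $3$. The method is a primal-dual recursion in which most steps change only a few rows of a matrix, so the average step costs much less than reading the input. When $K$ is unknown, the bound improves from $\tilde O(d^4\epsilon^{-1})$ to $O(d^{2.53}\epsilon^{-1})$.

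## 1 Introduction

The semidefinite program (SDP) of Peng and Wei (2007) is the standard convex relaxation of $K$-means. It recovers the true partition at essentially optimal separation in important regimes of variable clustering (Bunea et al., 2016) and of Gaussian mixtures (Chen and Yang, 2021). Its drawback is its cost. Besides a semidefinite constraint of order $d$, it has a sign constraint on each of $d^2$ entries.

Eisenach and Liu (2018) applied the first-order scheme of Renegar (2014) to this program. Their running time theorem gives an exactly feasible, $\epsilon$-optimal solution in $\tilde O(d^6K^{-2}\epsilon^{-1})$ operations, for any cost matrix. We improve that theorem, keeping both its generality and its error measure.

The difficulty is one of precision. The average entry of a feasible matrix is $1/d$, so the sign constraints must be enforced to within about $\epsilon/d$. For fixed $K$, standard accelerated bounds then call for about $d/\epsilon$ iterations. This gives cubic time even if an iteration does no more than read its iterate.

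Our starting point is that both players in the Lagrangian game can compress their moves. If $O(r)$ suitable rows and columns are deleted from a matrix of trace norm one, the remaining entries are at most $1/r$. If they are deleted from a matrix whose entries have absolute sum one, the remaining spectral norm is at most $1/r$. CORE (**CO**mpressed **RE**cursion) arranges the iteration in levels, so that a move involving $r$ rows is needed only about once every $r$ steps.

Our contributions are as follows.

1. **A solver for SDPs with entrywise constraints.** For a class of normalized programs with $O(d^2)$ sparse constraints, CORE reaches accuracy $\delta$ in $O(d^{1.53}(d+\delta^{-1})\log(2/\delta))$ operations (Theorem 6).
2. **An improved running time for the P-W SDP.** An $\epsilon$-optimal solution can be found in $O(\min\{K,d/K\}\,d^{2.53}\epsilon^{-1})$ operations (Theorem 7). This is our main result. It improves the bound for FORCE by a factor of $d^{3.47}$ for fixed $K$, and by at least $d^{1.47}$ for every $K$.
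3. **An extension to unknown $K$.** The trace-penalized relaxation can be solved in $O(d^{2.53}\epsilon^{-1})$ operations (Theorem 10).

**Remark.** These results concern arithmetic complexity. The constants are large, and we do not address bit complexity or practical speed. The rounding and certificate steps of FORCE can be applied to our output. We do not revisit their statistical analysis.

**Notation.** For a matrix $M$, we write $\|M\|$ for the trace norm, $\|M\|_{\rm op}$ for the spectral norm and $\|M\|_F$ for the Frobenius norm, and we set $\|M\|_1=\sum_{i,j}|M_{ij}|$. We put $J=\mathbf 1\mathbf 1^T$ and $L_{ij}=(e_i-e_j)(e_i-e_j)^T$. A factorization $XY^T$ has *width* $\rho$ if $X$ and $Y$ have $\rho$ columns. The symbol $\tilde O$ hides powers of $\log d$. We count exact real operations, including comparisons and square roots. As in the analysis of FORCE, a symmetric eigendecomposition of order $\rho$ is charged $O(\rho^3)$.

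## 2 Preliminaries

### 2.1 Background

**The P-W SDP.** Given a symmetric $d\times d$ matrix $D$ and an integer $2\le K\le d-1$, the program is
$$u^*=\min\{\langle D,U\rangle:\ U\succeq0,\ U\ge0,\ U\mathbf 1=\mathbf 1,\ \operatorname{tr}U=K\}.\tag{1}$$
Eisenach and Liu use the strictly feasible point
$$F=aI+\frac{1-a}{d}J,\qquad a=\frac{K-1}{d-1}.$$
Following them and Renegar, we call $U$ *$\epsilon$-optimal* if it is feasible and
$$\langle D,U\rangle-u^*\le\epsilon\,(\langle D,F\rangle-u^*).\tag{2}$$

**Matrix multiplication.** Call $\mu\in[1/2,1]$ *admissible* if a matrix product with dimensions $d,d,\lceil d^\mu\rceil$, in any order, takes $d^{1+2\mu+o(1)}$ operations.

- Schoolbook multiplication makes $\mu=1$ admissible.
- Le Gall and Urrutia (2018, Table 3) bound the exponent of this product by $2.057085$ at $\mu=0.5286$, so that value is admissible. It is the source of the exponent $2.53$.
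- The 2026 preprint bounds collected by Song and Zhang (2026, Section 1.1) give exponent $2$ at $\mu=1/2$, which makes $1/2$ admissible.

We fix any admissible $\mu$. By splitting into blocks, products of order $k$ cost $k^{2+\mu+o(1)}$. The same bound holds for inversion and for testing positive definiteness, by recursive Schur complementation.

### 2.2 Related Work

**Solving the P-W SDP.** We know of no later worst-case bound derived specifically for (1). Subsequent algorithms with guarantees work with nonconvex factorizations. Zhuang et al. (2024) prove local linear convergence for separated Gaussian mixtures. Xu et al. (2025) compute second-order critical points, and obtain global optimality under an assumption of benign nonconvexity. Neither result gives (2) for arbitrary $D$.

**General SDP solvers.** With $\Theta(d^2)$ constraints, the best interior point bounds have exponent $4.5$, before accounting for slack variables (Huang et al., 2022; Song and Zhang, 2026).

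A stronger baseline at moderate accuracy comes from applying mirror-prox (Nemirovski, 2004) to the conversions in Section 4. For fixed $K$ this costs $d^{\omega+1+o(1)}\epsilon^{-1}$, where $\omega$ is the matrix multiplication exponent. The resulting exponent is $3.25$ using $\omega\le9/4$ (OpenAI, 2026), and it would be $3$ if $\omega=2$. Sampling methods (Carmon, Duchi, Sidford and Tian, 2019; Brandão et al., 2026) produce about $\delta^{-2}$ vectors of length $d$ at normalized accuracy $\delta$. Here $\delta\le1/d$, so their bounds are also at least cubic. Positive SDP solvers are discussed in Section 5.

**Techniques we build on.** Our regularizer is a shifted form of the one used by Allen-Zhu, Liao and Orecchia (2015). Reducing a regularized duality gap by averaging is related to the excessive gap technique (Nesterov, 2005). Running cheap inner steps between expensive outer ones is the idea of sliding (Lan, 2016). Carmon, Jin, Sidford and Tian (2019) sample the difference from a reference point, and Beznosikov et al. (2022) compress such differences.

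Lazy low-rank updates of an inverse, including over truncated power series, come from Sankowski (2004, 2005). Jiang et al. (2020) use low-rank updates in an interior point method for SDP. Our contribution is the two-sided row compression, the recursion that exploits it at every scale, and the resulting bounds.

## 3 The CORE Algorithm

We first describe the class of programs that CORE solves. We then give its compression step, its recursive step and its convergence rate.

### 3.1 Algorithmic Framework

Let $\mathcal V$ be $\mathbb R^d$ or $\mathbf 1^\perp$, with orthogonal projector $\Pi$. Consider the dual pair, with symmetric data,
$$\max\{\langle C,W\rangle:\ W=\Pi W\Pi\succeq0,\ \langle A_e,W\rangle\le b_e\text{ for }e\in[m]\},\tag{P}$$
$$\min\Big\{b^Ty:\ y\ge0,\ \Pi\Big(\sum_ey_eA_e-C\Big)\Pi\succeq0\Big\}.\tag{D}$$

**Property 1 (Entrywise constraints).** We have $m=O(d^2)$ and $\|C\|_F+\|b\|_\infty\le d^{O(1)}$. Each $A_e$ has spectral norm at most one and is given as a sum $S_e+E_e$ of symmetric matrices such that:

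- $S_e$ has at most four nonzero entries, and $\|S_e\|_1\le1$;
- for each $i$, row $i$ is nonzero in only $O(d)$ of the $S_e$;
- $\|E_e\|_{\rm op}\le1/d$, and the $E_e$ have $O(d^2)$ nonzero entries in total.

**Property 2 (Normalization).** Programs (P) and (D) have a common optimal value $\mathrm{opt}$, attained at some $z^*=(W^*,y^*)$ with $\operatorname{tr}W^*\le1$ and $\|y^*\|_1\le1$.

We identify a pair $z=(W,y)$, where $W=\Pi W\Pi$ is symmetric, with the operator $W\oplus\operatorname{diag}(y)$ on $\mathcal V\oplus\mathbb R^m$. Thus $\|z\|=\|W\|+\|y\|_1$, and the dual norm is $\|\cdot\|_{\rm op}$. Define
$$\mathcal Az=\Big(\Pi\sum_ey_eA_e\,\Pi,\ \ (-\langle A_e,W\rangle)_e\Big),\qquad \mathcal G(z)=\mathcal Az+(-\Pi C\Pi,\,b).$$
Then $\langle\mathcal Az,z\rangle=0$ and $\|\mathcal Az\|_{\rm op}\le\|z\|$. The Lagrangian $\mathcal L(W,y)=\langle C,W\rangle+\sum_ey_e(b_e-\langle A_e,W\rangle)$ satisfies
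$$\langle\mathcal G(z),z-z'\rangle=\mathcal L(W',y)-\mathcal L(W,y').\tag{3}$$

**The regularizer.** Let $q=\max\{2,\lceil\log_2(d+m)\rceil\}$ and $\sigma=1/(64q)$. On the set $\mathcal Z$ of pairs with $z\succeq0$ and $\operatorname{tr}z\le16$, define
$$h(z)=\frac1\sigma\operatorname{tr}\Big(5z-\frac q{q-1}z^{1-1/q}\Big).$$
For a pair $\theta$, let $h^*(\theta)=\max_{z\in\mathcal Z}\{\langle\theta,z\rangle-h(z)\}$, and let $p(\theta)$ be the maximizer. The next lemma is proved in the appendix.

**Lemma 1.**

(a) The function $h$ is $1$-strongly convex on $\mathcal Z$ in the trace norm.

(b) On $\mathcal Z$ we have $-4\le\sigma h(z)\le5\operatorname{tr}z$ and $\operatorname{tr}z\le\max\{1,\sigma h(z)\}$. In particular, $h$ varies by at most $\Omega:=84/\sigma=O(\log d)$.

(c) The point $p(0)=5^{-q}I$ has trace at most one. Whenever $\operatorname{tr}p(\theta)<16$,
$$5I-\sigma\theta\succ0\quad\text{and}\quad p(\theta)=(5I-\sigma\theta)^{-q}.\tag{4}$$

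Formula (4) has no normalizing factor or shift that depends on $\theta$. A low-rank change in $\theta$ therefore causes a low-rank change in $p(\theta)$.

We measure progress by the Fenchel gap
$$\Gamma(z,\theta)=h(z)+h^*(\theta)-\langle\theta,z\rangle\ge0,\qquad\gamma(z,\theta)=\sqrt{2\Gamma(z,\theta)}.$$

**Lemma 2.** Let $z,w\in\mathcal Z$, and let $\psi(z)=\theta_0-\eta\mathcal A(z-z_0)$ for fixed $\theta_0,\eta,z_0$.

(a) $\|z-p(\theta)\|\le\gamma(z,\theta)$.

(b) $\gamma(z,\theta')\le\gamma(z,\theta)+\|\theta'-\theta\|_{\rm op}$.

(c) $\|z-w\|\le2\max\{\gamma(z,\psi(z)),\gamma(w,\psi(w))\}$.

(d) If $z^+=z+\tau(w-z)$ with $0\le\tau\le1$, then
$$\gamma(z^+,\psi(z^+))^2\le(1-\tau)\,\gamma(z,\psi(z))^2+\gamma(w,\psi(z^+))^2.$$

*Proof.* Part (a) follows from strong convexity. Strong convexity also makes $h^*$ $1$-smooth, so
$$\Gamma(z,\theta')\le\Gamma(z,\theta)+\langle\theta'-\theta,p(\theta)-z\rangle+\tfrac12\|\theta'-\theta\|_{\rm op}^2.$$
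Together with (a), this gives (b).

Since $\mathcal A$ is skew, $\langle\psi(z),z\rangle$ is linear in $z$. Hence $G(z)=\Gamma(z,\psi(z))$ is $1$-strongly convex. Part (c) follows from
$$0\le G\big(\tfrac{z+w}2\big)\le\tfrac12G(z)+\tfrac12G(w)-\tfrac18\|z-w\|^2.$$

For (d), put $\theta=\psi(z)$ and $\theta^+=\psi(z^+)$. Skewness gives $\langle\theta^+-\theta,w-z\rangle=0$, and hence
$$\Gamma(z,\theta^+)+\Gamma(w,\theta)=\Gamma(z,\theta)+\Gamma(w,\theta^+).$$
Drop the term $\Gamma(w,\theta)\ge0$ and substitute into $\Gamma(z^+,\theta^+)\le(1-\tau)\Gamma(z,\theta^+)+\tau\Gamma(w,\theta^+)$. ∎

### 3.2 Compression Step

An *$r$-message* is a pair $(\Pi M\Pi,u)$ with the following structure. The symmetric matrix $M$ has $O(r^2)$ nonzero entries, all lying in $O(r)$ rows or in the corresponding columns. The vector $u$ has $O(dr)$ nonzero entries. We store $M$ and $u$ sparsely. A linear combination of boundedly many $r$-messages is again an $r$-message.

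**Lemma 3.** Assume Property 1. For a pair $\Delta=(W,y)$ of arbitrary signs and an integer $r\ge1$, one can compute an $r$-message $\mathcal Q_r(\Delta)$ with
$$\|\mathcal Q_r(\Delta)-\mathcal A\Delta\|_{\rm op}\le\|\Delta\|/r.$$
The cost is $\tilde O(d^2)$ if $\Delta$ is stored densely. It is $\tilde O(d(\rho+r)^2+N)$ if $W$ is given by a factorization of width $\rho$ and $y$ by a list of $N$ entries.

*Proof.* If $4r\ge d$, return $\mathcal A\Delta$ itself. Otherwise discard the $E_e$. This changes each of the two blocks of $\mathcal A\Delta$ by at most $\|\Delta\|/d\le\|\Delta\|/(4r)$. It remains to approximate each block to within $\|\Delta\|/(2r)$.

*The matrix block.* Form $M_0=\sum_ey_eS_e$, so that $\|M_0\|_1\le\|y\|_1$. Let $H$ be the set of rows whose absolute sum exceeds $\|y\|_1/(4r)$. Then $|H|\le4r$.

First delete the block $H^c\times H^c$. It is symmetric, so its spectral norm is at most its largest absolute row sum, which is at most $\|y\|_1/(4r)$. Next delete all remaining entries of magnitude at most $\|y\|_1/(4r)^2$. They form a matrix of Frobenius norm at most $\|y\|_1/(4r)$. What is left is $M$, and it has at most $16r^2$ nonzero entries.

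*The vector block.* We find a set $H'$ of at most $4r$ indices such that
$$|W_{ij}|\le\|W\|/(2r)\quad\text{for all }i,j\notin H'.\tag{5}$$
Let $W'$ agree with $W$ on the rows and columns in $H'$ and vanish elsewhere. Set $u_e=-\langle S_e,W'\rangle$. By Property 1, $u$ has $O(dr)$ nonzero entries and the required accuracy.

If $W$ is dense, start with $H'$ empty and repeat the following $2r$ times: choose an entry of largest magnitude with both indices outside $H'$, and add its indices to $H'$. The chosen entries lie in distinct rows and distinct columns, so their magnitudes sum to at most $\|W\|$. This gives (5). Sorting the entries implements the procedure in $\tilde O(d^2)$ operations.

If $W=XY^T$, orthonormalize the columns of $X$ and diagonalize $W$ on their span. In $O(d\rho^2)$ operations this gives the diagonal $(w_i)$ of $(W^2)^{1/2}$. We have $\sum_iw_i=\|W\|$, and $|W_{ij}|\le\sqrt{w_iw_j}$ by Cauchy–Schwarz. The indices of the $2r$ largest $w_i$ therefore satisfy (5). The corresponding rows of $W$ cost $O(d\rho r)$ to compute. ∎

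### 3.3 Recursive Step

Fix a constant depth $\ell\ge1$, on which implied constants may depend. Set
$$B=\max\{18,\lceil d^{1/\ell}\rceil\},\qquad\beta=1/B,\qquad r_k=6B^{k+1}.$$
Let $T$ be the least integer with $(1-\beta/2)^{T/2}\le\beta$. Then $T=O(B\log B)$ and $d\le B^\ell=O(d)$.

Algorithm 1 starts from a point $z_0$ and reduces the gap for the map $\psi(z)=\theta_0-\eta\mathcal A(z-z_0)$. It never reads $z_0$, which is dense. Instead it receives $r_i$-messages $s_i$ that approximate $\mathcal A(z_0-p(\theta_0))$. Its output $(\alpha,\Lambda)$ represents the point
$$z=p(\theta_0)+\alpha\,(z_0-p(\theta_0))+\Lambda.\tag{6}$$

**Algorithm 1:** $\mathrm{Solve}_k(\eta,\theta_0,s_1,\dots,s_k)$

1. If $k=0$, return $(0,0)$. Otherwise set $\alpha=1$ and $\Lambda=0$.
2. Repeat $T$ times:
   - $\theta'\leftarrow\theta_0-\eta\,\big(\mathcal Q_{r_k}(\Lambda)-(1-\alpha)s_k\big)$
   - $P\leftarrow p(\theta')-p(\theta_0)$
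   - $s_i'\leftarrow\alpha s_i+\mathcal Q_{r_i}(\Lambda-P)$ for $1\le i<k$
   - $(\alpha',\Lambda')\leftarrow\mathrm{Solve}_{k-1}(\beta\eta,\theta',s'_1,\dots,s'_{k-1})$
   - $\beta'\leftarrow\beta(1-\alpha')$
   - $\alpha\leftarrow(1-\beta')\alpha$ and $\Lambda\leftarrow(1-\beta')\Lambda+\beta'P+\beta\Lambda'$
3. Return $(\alpha,\Lambda)$.

**Lemma 4.** Let $z_0\in\mathcal Z$, $g>0$, $0<\eta\le B^{k-1}$ and $p_0=p(\theta_0)$. Suppose that
$$\gamma(z_0,\theta_0)\le g,\qquad\|s_i-\mathcal A(z_0-p_0)\|_{\rm op}\le3g/r_i\quad(1\le i\le k).$$
Then the output of $\mathrm{Solve}_k$ has $0\le\alpha\le1/2$, and the point (6) satisfies
$$z\in\mathcal Z,\qquad\gamma(z,\psi(z))\le\beta g.$$
Moreover, $p_0$ and every value of $p$ used during the call lie within $(3\cdot2^k-2)g$ of $z_0$.

*Proof.* We use induction on $k$. Lemma 2(a) gives $\|z_0-p_0\|\le g$. For $k=0$ we have $z=p_0$, and Lemma 2(b) gives $\gamma(p_0,\psi(p_0))\le\eta g\le\beta g$.

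Let $k\ge1$. Write $\alpha_j,\Lambda_j$ for the variables after $j$ iterations, and $z_j$ for the point (6) that they represent. Put $g_j=(1-\beta/2)^{j/2}g$. We claim that
$$z_j\in\mathcal Z,\qquad\gamma(z_j,\psi(z_j))\le g_j,\qquad0\le\alpha_j\le g_j/g.\tag{7}$$
This holds for $j=0$. Assume it holds for some $j<T$, and note that $g_j>\beta g$.

**Step 1: the compression error.** Lemma 2(c) gives $\|z_j-z_0\|\le2g$. Since
$$z_j-z_0=\Lambda_j-(1-\alpha_j)(z_0-p_0),$$
we have $\|\Lambda_j\|\le3g$. Lemma 3 and the hypothesis on $s_k$ now give
$$\|\theta'-\psi(z_j)\|_{\rm op}\le6\eta g/r_k\le\beta^2g\le\beta g_j.\tag{8}$$
In particular, $\gamma(z_j,\theta')\le2g_j$ by Lemma 2(b).

**Step 2: the hypotheses of the inner call.** Put $p'=p(\theta')$. Then $\|z_j-p'\|\le2g_j$ and
$$z_j-p'=\alpha_j(z_0-p_0)+(\Lambda_j-P).\tag{9}$$
Since $\alpha_jg\le g_j$, it follows that $\|\Lambda_j-P\|\le3g_j$. Therefore
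$$\|s_i'-\mathcal A(z_j-p')\|_{\rm op}\le(3\alpha_jg+3g_j)/r_i\le3(2g_j)/r_i.$$
The induction hypothesis thus applies to the inner call, with starting point $z_j$ and bound $2g_j$.

**Step 3: progress.** The inner call represents a point $w=p'+\alpha'(z_j-p')+\Lambda'\in\mathcal Z$ with
$$\gamma\big(w,\ \theta'-\beta\eta\mathcal A(w-z_j)\big)\le2\beta g_j.$$
By (9), the update of $(\alpha,\Lambda)$ says exactly that $z_{j+1}=z_j+\beta(w-z_j)$. Hence $z_{j+1}\in\mathcal Z$ and $\psi(z_{j+1})=\psi(z_j)-\beta\eta\mathcal A(w-z_j)$. Now (8) and Lemma 2(b) give $\gamma(w,\psi(z_{j+1}))\le3\beta g_j$. By Lemma 2(d) and $\beta\le1/18$,
$$\gamma(z_{j+1},\psi(z_{j+1}))^2\le(1-\beta+9\beta^2)g_j^2\le g_{j+1}^2.$$
Also $0\le\alpha'\le1/2$, so $0\le\alpha_{j+1}\le(1-\beta/2)\alpha_j$. This proves (7).

Since $g_T\le\beta g$, the claims about the output follow. Finally, $p'$ and the values of $p$ used by the inner call lie within $(3\cdot2^{k-1}-2)\,2g_j$ of $z_j$. They are therefore within $(3\cdot2^k-2)g$ of $z_0$. ∎

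**Lemma 5.** If $p$ is evaluated by formula (4), a call to $\mathrm{Solve}_\ell$ costs $B^4d^{2+\mu+o(1)}$ operations.

*Proof.* **Step 1: low-rank updates.** Each $s_i$ is a combination of at most $\ell+1$ messages. So at level $k$, the difference $\theta'-\theta_0$ is an $r$-message with $r=r_k$. The matrix blocks $\Theta'$ and $\Theta_0$ therefore satisfy
$$\sigma(\Theta'-\Theta_0)=\Pi XY^T\Pi,$$
where $X$ and $Y$ have $O(\min\{r,d\})$ columns and $O(r^2)$ nonzero entries.

Work with power series in $x$ modulo $x^q$, and associate with $\Theta$ the matrix
$$R=\Pi\big((5-x)I-\sigma\Theta\big)^{-1}\Pi=\sum_{i<q}x^i\,\Pi(5I-\sigma\Theta)^{-i-1}\Pi.$$
Its coefficient of $x^{q-1}$ is the matrix block of $p(\theta)$. The Woodbury identity gives
$$R'=R_0+R_0X\,(I-Y^TR_0X)^{-1}\,Y^TR_0.\tag{10}$$
The middle inverse exists because both $5I-\sigma\Theta_0$ and $5I-\sigma\Theta'$ are invertible. Arithmetic on these series costs only a factor $q^{O(1)}=\tilde O(1)$.

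We compute $R$ directly at the root, in $d^{2+\mu+o(1)}$ operations, and use (10) everywhere else. The vector block of $\theta$ is kept in one array, which is modified before each inner call and restored afterwards.

By (10), the matrix block of $P$ has a factorization of width $\tilde O(r_k)$. Its vector block has $O(dr_k)$ nonzero entries. The variable $\Lambda$ is a linear combination of the values of $P$ computed by the call and its descendants, and
$$\sum_{i\le k}T^{k-i+1}r_i=\tilde O(Br_k).$$
Concatenating representations therefore gives $\Lambda$ a matrix block of width $\tilde O(Br_k)$ and a vector block with $\tilde O(Bdr_k)$ entries.

**Step 2: levels with $r\ge\kappa:=\lceil d^\mu\rceil$.** These levels include the root. Here we store $R$, $P$ and $\Lambda$ densely. Formula (10) needs $\tilde O(r/\kappa)$ products with dimensions $d,d,\kappa$, and an inversion of order $O(\min\{r,d\})$. Each of these two tasks costs at most $r\,d^{1+\mu+o(1)}$. So does multiplying out a factored $\Lambda'$, whose width is $\tilde O(r)$. The compressions and the remaining work cost $\tilde O(d^2)$, and $d^2\le r\,d^{1+\mu}$ because $\mu\ge1/2$.

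**Step 3: levels with $r<\kappa$.** Here we keep $P$ and $\Lambda$ in factored and sparse form. We represent $R_0$ by a pointer to the last dense $R$, together with at most $\ell$ factored corrections (10), each of width $O(\kappa)$.

Multiplying the dense part by the sparse matrices $X$ and $Y$ costs $\tilde O(dr^2)$. Multiplying the corrections by them costs $\tilde O(d\kappa r)$. The factors of the new correction then cost $\tilde O(dr^2)$. By Lemma 3, the compressions cost $\tilde O(B^2dr^2)$. The total is $\tilde O(B^2r\,d^{1+\mu})$.

**Step 4: summation.** Apart from its inner call, an iteration at level $k$ costs at most $B^2r_kd^{1+\mu+o(1)}$. There are $T^{\ell-k+1}$ such iterations. Each level thus costs at most $B^{\ell+4}d^{1+\mu+o(1)}$, and $B^\ell=O(d)$. ∎

### 3.4 Convergence Rate of CORE

The outer loop follows the solutions of $z=p(-t\mathcal G(z))$ as $t$ grows. It keeps the gap small throughout, and this will guarantee that (4) always applies.

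**Algorithm 2:** CORE$(\delta)$

1. Set $g=2^{-\ell}$, $z=p(0)$ and $t=g/(1+\|C\|_F+\|b\|_\infty)$.
2. Set $\tau=\min\{1,B^{\ell-1}/t\}$. Repeat $\lceil2/\tau\rceil$ times:
   - (i) Set $w\leftarrow z$.
   - (ii) Repeat $\lceil\log_2(4/\tau)\rceil$ times:
     - $\theta_0\leftarrow-t\,\mathcal G(z+\tau(w-z))$ and $\Delta\leftarrow w-p(\theta_0)$
     - $(\alpha,\Lambda)\leftarrow\mathrm{Solve}_\ell(\tau t,\theta_0,\mathcal Q_{r_1}(\Delta),\dots,\mathcal Q_{r_\ell}(\Delta))$
     - $w\leftarrow p(\theta_0)+\alpha\Delta+\Lambda$
   - (iii) Set $z\leftarrow z+\tau(w-z)$.
3. If $t\ge(\Omega+1)/\delta$, return $z$. Otherwise multiply $t$ by $1+g^2/(4\Omega)$ and go to line 2.

**Theorem 6.** Fix $\zeta>0$ and take $\ell=\lceil6/\zeta\rceil$. Under Properties 1 and 2, and for $0<\delta<1$, CORE returns $W=\Pi W\Pi\succeq0$ and $y\ge0$ with
$$\langle C,W\rangle\ge\mathrm{opt}-\delta,\qquad\langle A_e,W\rangle\le b_e+\delta\ \text{ for all }e,\tag{11}$$
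$$b^Ty\le\mathrm{opt}+\delta,\qquad\Pi\Big(\sum_ey_eA_e-C\Big)\Pi\succeq-\delta\Pi.\tag{12}$$
It uses $O\big(d^{1+\mu+\zeta}(d+\delta^{-1})\log(2/\delta)\big)$ operations. This count also holds without Property 2, provided a run is abandoned if it attempts a singular inversion.

*Proof.* Put
$$G_t(z)=\Gamma(z,-t\mathcal G(z))=\max_{z'\in\mathcal Z}\big\{h(z)-h(z')+t\langle\mathcal G(z),z-z'\rangle\big\}.\tag{13}$$

**Step 1: the gap stays small.** We show that $z\in\mathcal Z$ and $2G_t(z)\le g^2$ at all times. Initially $t\|\mathcal G(z)\|_{\rm op}\le g$, so this follows from Lemma 2(b).

During loop (ii), consider the map
$$\psi(w)=-t\mathcal G(z)-\tau t\mathcal A(w-z).$$
At $w=z$ we have $\gamma(w,\psi(w))\le g$. By Lemmas 3 and 4, each call multiplies the bound on this quantity by $\beta$, so the loop ends with $\gamma(w,\psi(w))\le\tau g/4$. Lemma 2(d), applied to the map $-t\mathcal G$, shows that the point $z^+$ produced by (iii) satisfies
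$$2G_t(z^+)\le(1-\tau)\,2G_t(z)+\tau g^2/16.$$
This preserves the invariant. At the end of line 2 it gives $2G_t(z)\le(e^{-2}+1/16)g^2\le g^2/4$. With $\nu=g^2/(4\Omega)\le1$, formula (13) then gives
$$G_{(1+\nu)t}(z)\le(1+\nu)G_t(z)+\nu\Omega\le g^2/2.$$

**Step 2: formula (4) applies.** For all $W\succeq0$ on $\mathcal V$ and all $y\ge0$,
$$\mathcal L(W,y^*)\le\mathrm{opt}\le\mathcal L(W^*,y).\tag{14}$$
Taking $z'=z^*$ in (13), and using (3) and (14), gives $h(z)\le h(z^*)+G_t(z)$. Hence $\sigma h(z)\le11$, and $\operatorname{tr}z\le11$ by Lemma 1(b).

By Lemma 2(c), each starting point $w$ in (ii) is within $2g$ of $z$. By Lemma 4, every value of $p$ used there is then within $3\cdot2^\ell g=3$ of $z$. Its trace is at most $14$, so Lemma 1(c) applies.

**Step 3: accuracy.** On termination, (3) and (13) give
$$\mathcal L(W',y)-\mathcal L(W,y')\le(G_t(z)+\Omega)/t\le\delta\quad\text{for all }(W',y')\in\mathcal Z.$$
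Take $W'=W^*$ and use (14). The choice $y'=0$ gives the first inequality of (11). Adding one to coordinate $e$ of $y^*$ gives the second. Symmetrically, take $y'=y^*$. The choices $W'=0$ and $W'=W^*+uu^T$, for unit vectors $u\in\mathcal V$, give (12).

**Step 4: cost.** There are $\tilde O(1)$ values of $t$ up to $B^{\ell-1}$, and each needs $O(1)$ calls. The larger values grow geometrically, with ratio $1+\Theta(1/\log d)$, up to $O(\Omega/\delta)$. Since $B^{\ell-1}\ge d/B$, the total number of calls is
$$\tilde O\Big(\big(1+\tfrac B{d\delta}\big)\log\tfrac2\delta\Big).$$
The work between calls is within the bound of Lemma 5. Multiplying by that bound and using $B^5=O(d^{5\zeta/6})$ gives the count. Neither the loop lengths nor the message sizes depend on Property 2. ∎

## 4 Running Time for the P-W SDP

In this section we state and prove the main result.

**Theorem 7.** Let $\mu$ be admissible and fix $\zeta>0$. There is a deterministic algorithm which, for every symmetric $D$, every $2\le K\le d-1$ and every $0<\epsilon<1$, returns an $\epsilon$-optimal solution of (1) in
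$$O\big(\min\{K,d/K\}\;d^{2+\mu+\zeta}\;\epsilon^{-1}\big)$$
arithmetic operations.

For small $K$ we write (1) in the form (P), and for large $K$ in the form (D). In both cases $F$ bounds the multipliers. As in Renegar's method, moving towards $F$ then restores exact feasibility.

### 4.1 General Properties

Let $\Pi_0=I-J/d$. For feasible $U$, the matrix $U-F$ has zero trace and zero row sums. Replacing $D$ by
$$\Pi_0D\Pi_0-\frac{\operatorname{tr}(\Pi_0D\Pi_0)}{d-1}\,\Pi_0$$
therefore leaves $\langle D,U-F\rangle$ unchanged. So we may assume that $D\mathbf 1=0$ and $\operatorname{tr}D=0$. Then $\langle D,F\rangle=0$. With $v=-u^*$, condition (2) reads $\langle D,U\rangle\le-(1-\epsilon)v$.

If $D=0$, we return $F$. Otherwise,
$$d^{-2}\|D\|_F\le v\le d\|D\|_F.\tag{15}$$
The upper bound holds because $\|U\|_F\le\operatorname{tr}U\le d$. For the lower bound, all entries and eigenvalues of $F$ are at least $d^{-2}$, so $F-d^{-2}D/\|D\|_F$ is feasible.

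The next two lemmas assume that $D$ has been scaled so that $1/2\le v\le1$.

### 4.2 Conversion to Entrywise Form

**Lemma 8.** If $2K\le d+1$, one run of CORE with $\delta^{-1}=O(dK/\epsilon)$ yields a positive definite $\epsilon$-optimal solution.

*Proof.* Take $\mathcal V=\mathbf 1^\perp$ and $\lambda=1/(d(K-1))$, and write $U=J/d+(K-1)W$. Then $U$ is feasible if and only if $W=\Pi_0W\Pi_0\succeq0$ and
$$-W_{ij}\le\lambda\quad(i<j),\qquad\pm\langle I/d,W\rangle\le\pm1/d.$$
Set $C=-D/(3d)$. Then $\langle C,W\rangle=-\lambda\langle D,U\rangle/3$, so $\mathrm{opt}=\lambda v/3\in[\lambda/6,\lambda/3]$. Property 1 holds, with the sign constraints placed in the $S_e$ and the two trace constraints in the $E_e$.

The point $W_0=\Pi_0/(d-1)$ corresponds to $F$. It is positive definite on $\mathcal V$ and has objective value zero. Its off-diagonal entries equal $-a\lambda\ge-\lambda/2$. By Slater's theorem there are optimal multipliers $y_{ij}\ge0$ for the sign constraints and $\nu\in\mathbb R$ for $\operatorname{tr}W=1$. They satisfy
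$$\lambda\sum y_{ij}+\nu=\mathrm{opt},\qquad\frac\lambda2\sum y_{ij}\le\mathrm{opt},$$
where the second relation comes from evaluating the Lagrangian at $W_0$. Thus $\sum y_{ij}\le2/3$ and $|\nu|\le\mathrm{opt}$. The scaled trace constraints need a multiplier of size $d|\nu|\le1/3$. Since $\operatorname{tr}W^*=1$, Property 2 holds.

Run CORE with $\delta=\xi\lambda$, where $\xi=\epsilon/13$. By (11),
$$|\operatorname{tr}W-1|\le\xi,\qquad W_{ij}\ge-(1+\xi)\lambda,\qquad\langle C,W\rangle\ge(1-6\xi)\,\mathrm{opt}.$$
Put $\hat W=(1-6\xi)W/\operatorname{tr}W+6\xi W_0$. This matrix has trace one and is positive definite on $\mathcal V$. Since $(1+\xi)/(1-\xi)\le1+3\xi$, its off-diagonal entries are at least
$$-\lambda\big[(1-6\xi)(1+3\xi)+3\xi\big]\ge-\lambda.$$
Its value is at least $(1-6\xi)^2(1+\xi)^{-1}\mathrm{opt}\ge(1-\epsilon)\,\mathrm{opt}$. We return $J/d+(K-1)\hat W$. ∎

**Lemma 9.** For every $2\le K\le d-1$, one run of CORE in dimension $d+2$, with $\delta^{-1}=O(d^2/(K\epsilon))$, yields a positive definite $\epsilon$-optimal solution.

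*Proof.* The feasible points of (1) are exactly the matrices
$$U(y)=I-\frac{d-K}2\sum_{i<j}y_{ij}L_{ij}$$
with $y\ge0$, $\mathbf 1^Ty=1$ and $U(y)\succeq0$. Since $\operatorname{tr}D=0$, the objective is linear in $y$. With $\lambda=a/(4d)$, we write the problem as
$$\min_{y\ge0}\ \lambda\langle D,U(y)\rangle\quad\text{subject to}\quad\frac1{2d}\Big[U(y)\oplus(\mathbf 1^Ty-1)\oplus(1-\mathbf 1^Ty)\Big]\succeq0.$$
This has the form (D) on $\mathcal V=\mathbb R^{d+2}$. Property 1 holds with
$$S_{ij}=-\frac{d-K}{4d}\,(L_{ij}\oplus0\oplus0),\qquad E_{ij}=\frac1{2d}\,\big(0\oplus1\oplus(-1)\big).$$

Because $F\succ0$, Slater's theorem gives $Q\succeq0$ and $\nu\in\mathbb R$ such that
$$\langle D-Q,U(y)\rangle+\nu(\mathbf 1^Ty-1)\ge-v\quad\text{for all }y\ge0,$$
with equality at $y=0$. The equality says that $\nu=v-\operatorname{tr}Q$. Evaluating at $U(y)=F\succeq aI$ gives $\operatorname{tr}Q\le1/a$, and hence $|\nu|\le1/a$. The corresponding optimal solution of (P) has trace $2d\lambda(\operatorname{tr}Q+|\nu|)\le1$. Since $\|y^*\|_1=1$, Property 2 holds.

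Run CORE with $\delta=\xi\lambda$, where $\xi=\epsilon/5$. By (12),
$$U(y)\succeq-\tfrac{\xi a}2I,\qquad|\mathbf 1^Ty-1|\le\tfrac{\xi a}2,\qquad\langle D,U(y)\rangle\le-v+\xi\le-(1-2\xi)v.$$
For $\bar y=y/\mathbf 1^Ty$ we have
$$I-U(\bar y)\preceq\frac{1+\xi a/2}{1-\xi a/2}\,I\preceq(1+2\xi a)I.$$
Hence $\hat U=(1-2\xi)U(\bar y)+2\xi F$ satisfies $\hat U\succeq4\xi^2aI$ and is feasible. Its value is at most $-(1-2\xi)^2(1+\xi)^{-1}v\le-(1-\epsilon)v$. ∎

### Proof of Theorem 7

Suppose first that $\epsilon\ge d^{-10}$. Scale $D$ so that $\|D\|_F$ equals, in turn, each of the $O(\log d)$ powers of two in $[1/(2d),d^2]$. By (15), one of these scalings has $1/2\le v\le1$.

For each scaling, run the procedure of Lemma 8 if $K\le\sqrt d$, and that of Lemma 9 otherwise. Discard any run that attempts a singular inversion or a division by zero. Also discard any output that violates a linear constraint of (1) or is not positive definite. Among the remaining outputs, return the one with the smallest original objective value. The correctly scaled run survives, so the result is $\epsilon$-optimal.

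Every run has $\delta^{-1}=O(d\min\{K,d/K\}/\epsilon)$ and $\log(2/\delta)=O(\log d)$. Theorem 6, applied with $\zeta/2$, gives the stated count.

If $\epsilon<d^{-10}$, use the classical interior point method (Nesterov and Nemirovskii, 1994), started from $F$. Its cost is $\tilde O(d^7\log\epsilon^{-1})$, which is $\tilde O(d^2\epsilon^{-1})$ in this range. ∎

## 5 Extension of CORE to Unknown K

When $K$ is unknown, the trace constraint is replaced by a penalty $\hat\kappa\operatorname{tr}U$ (Bunea et al., 2016). With $D'=D+\hat\kappa I$, the program is
$$u^*=\min\{\langle D',U\rangle:\ U\succeq0,\ U\ge0,\ U\mathbf 1=\mathbf 1\}.\tag{16}$$
Eisenach and Liu measure error by (2), with $D'$ in place of $D$ and with $F=I/2+J/(2d)$. Their bound is $\tilde O(d^4\epsilon^{-1})$.

**Theorem 10.** For every fixed $\zeta>0$, an $\epsilon$-optimal solution of (16) can be found deterministically in $O(d^{2+\mu+\zeta}\epsilon^{-1})$ operations.

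*Proof.* The feasible points are the matrices $U(y)=I-\frac d2\sum_{i<j}y_{ij}L_{ij}$ with $y\ge0$ and $U(y)\succeq0$. Taking traces shows that $\|y\|_1\le1$. The objective equals $\operatorname{tr}D'-f^Ty$, where $f_{ij}=\frac d2\langle D',L_{ij}\rangle$.

Setting a coordinate of $y$ to zero preserves feasibility, so we delete all pairs with $f_{ij}\le0$. If none remains, $I$ is optimal. Otherwise let $v=\operatorname{tr}D'-u^*$ be the largest feasible value of $f^Ty$. Each $I-L_{ij}/2$ is feasible, so $\|f\|_\infty/d\le v\le\|f\|_\infty$. As in the proof of Theorem 7, we may therefore assume that $1/2\le v\le1$ and $\epsilon\ge d^{-10}$.

Minimizing $-f^Ty/(2d)$ subject to $U(y)/(2d)\succeq0$ is an instance of (D) with $S_{ij}=-L_{ij}/4$ and $E_{ij}=0$. Slater's condition holds because $U(0)=I$. Here $C=-I/(2d)$, so strong duality gives $\operatorname{tr}W^*=v\le1$. Both properties hold.

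Run CORE with $\delta=\xi/(2d)$, where $\xi=\epsilon/8$. By (12), $U(y)\succeq-\xi I$ and $f^Ty\ge(1-2\xi)v$. Then $U(y/(1+2\xi))$ is feasible and positive definite, and its error is at most $4\xi v=\epsilon v/2$. Finally, $J/d$ is feasible, so $\langle D',F\rangle-u^*\ge v/2$. This gives (2), and Theorem 6 gives the count. ∎

**Remark.** In the coordinates $y$, program (16) is a packing SDP with sparse rank-one constraints. Randomized positive SDP solvers (Peng, Tangwongsan and Zhang, 2016; Allen-Zhu, Lee and Orecchia, 2016) therefore apply to it. They are nearly linear in $d^2$ but carry a higher power of $1/\epsilon$, so they are preferable to Theorem 10 when $\epsilon$ is constant. They do not directly give (2) for (1), because a relative error of $K/d$ in $I-U$ already changes $\operatorname{tr}U$ by about $K$ when $K\ll d$.

## 6 Conclusion

For a fixed number of clusters, CORE lowers the exponent of $d$ in the running time theorem for FORCE from $6$ to $2.53$, and arbitrarily close to $5/2$ with the latest multiplication bounds. It keeps exact feasibility, the error measure and the $1/\epsilon$ rate, and it makes no assumption on the cost matrix.

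The exponent $5/2$ is the limit of the present analysis. The level with $r\approx\sqrt d$ performs about $\sqrt d$ adaptive products with a dense matrix, and each can cost $d^2$. We leave open whether (1) can be solved in nearly linear time for fixed $K$ and $\epsilon$.

## Appendix: Proof Omitted in Section 3

*Proof of Lemma 1.* Write $\sigma h(z)=\operatorname{tr}\varphi(z)$, where $\varphi(x)=5x-\frac q{q-1}x^{1-1/q}$. Then $\varphi'(x)=5-x^{-1/q}$. Since $q\ge2$, we have $\varphi''(x)\ge1/(4qx)$ on $(0,16]$.

(a) Let $z\in\mathcal Z$ be positive definite, and work in an eigenbasis of $z$, with eigenvalues $\lambda_i$. The second derivative of $\operatorname{tr}\varphi$ in a direction $\Delta$ is
$$\sum_{i,j}\frac{\varphi'(\lambda_i)-\varphi'(\lambda_j)}{\lambda_i-\lambda_j}\,\Delta_{ij}^2\ \ge\ \frac1{4q}\sum_{i,j}\frac{2\Delta_{ij}^2}{\lambda_i+\lambda_j},$$
where the quotient means $\varphi''(\lambda_i)$ when $\lambda_i=\lambda_j$. Each quotient is an average of $\varphi''$, so the inequality follows from Jensen's inequality for $1/x$. Let $S$ be the matrix sign of $\Delta$. By Cauchy–Schwarz,
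$$\|\Delta\|^2=\langle S,\Delta\rangle^2\le\Big(\sum_{i,j}\frac{2\Delta_{ij}^2}{\lambda_i+\lambda_j}\Big)\operatorname{tr}(zS^2),$$
and $\operatorname{tr}(zS^2)\le16$. The second derivative is therefore at least $\|\Delta\|^2/(64q)=\sigma\|\Delta\|^2$. Strong convexity extends to all of $\mathcal Z$ by continuity.

(b) Hölder's inequality gives
$$\operatorname{tr}z^{1-1/q}\le(d+m)^{1/q}(\operatorname{tr}z)^{1-1/q}\le2\max\{1,\operatorname{tr}z\}.$$
Since $q/(q-1)\le2$, we obtain $5\operatorname{tr}z-4\max\{1,\operatorname{tr}z\}\le\sigma h(z)\le5\operatorname{tr}z$. All the claims in (b) follow.

(c) The point $5^{-q}I$ has trace at most $(d+m)5^{-q}\le1$ and is stationary for $h$, so it equals $p(0)$. Now suppose that $\operatorname{tr}p(\theta)<16$. Then $p(\theta)$ is positive definite: otherwise, since $\varphi'(0+)=-\infty$, raising a zero eigenvalue slightly would increase $\langle\theta,z\rangle-h(z)$. Thus $p(\theta)$ is interior to $\mathcal Z$, and stationarity gives $\sigma\theta=5I-p(\theta)^{-1/q}$. This is (4). ∎
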